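# The Flajolet-Martin Sketch Is Private under Affine Hashing: Pure Differential Privacy without a Random Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which hash functions make the Flajolet-Martin (FM) sketch differentially private. Existing proofs assume a truly random hash function, or a pseudorandom one that imitates it. We show that no imitation is needed. With a random affine map $x\mapsto Ax+b$ over the two-element field, or with simple tabulation, the base-two private sketch of Smith, Song and Thakurta is $(\varepsilon,0)$-differentially private with *exactly* the parameters that they derived for an ideal hash. Using an explicit affine family, we recover their multiplicative error $\gamma$ and additive error $O(\sqrt{\ln(1/\delta)}/\varepsilon)$ unconditionally, with $O(\gamma^{-2}\log(1/\gamma)\log^2u)$ bits including all seeds.

What the sketch needs is a form of positive dependence. For an arbitrary hash family, we identify one correlation parameter that determines the privacy loss up to a constant factor. Deleting the offset $b$, or making $A$ a Toeplitz matrix, destroys privacy. Bounded independence does not guarantee pure privacy either: $t$-wise independence gives $\delta=2^{-\Theta(t)}$ in the worst case.

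## 1 Introduction

The FM sketch [FM85] and its descendants are the standard way to count distinct elements in small space. A *register* hashes every key to a geometric random variable and keeps the largest value. Smith, Song and Thakurta [SST20] showed that when the hash is secret, a register is $\varepsilon$-differentially private after two small changes: about $1/\varepsilon$ phantom keys are added, and the value is raised to a floor of about $\log_2(1/\varepsilon)$. Choi et al. [CDKY20] obtained a related result, and Dickens, Thaler and Ting [DTT22] extended the phenomenon to order-invariant sketches in general.

All three analyses use a truly random hash function. The law of the sketch then depends only on the number $n$ of distinct keys, and it suffices to compare $n$ with $n+1$. Substituting a pseudorandom function requires a hardness assumption and loses the pure guarantee.

Outside privacy, a textbook choice of hash is a random affine map over $\mathbb F_2$. A register can tell this hash from an ideal one. Suppose the data is a subspace with $2^{a+2}$ points. The first $a$ rows of $A$ are dependent on it with probability at least $1/8$, and in that case the offset keeps every key away from zero with probability at least $1/2$. The register is therefore at most $a$ with probability at least $1/16$, against less than $1/50$ for an ideal hash. So the sketch reveals additive structure in the data, and we ask:

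> *Can the FM sketch be private with a hash function that visibly fails to fool it?*

We show that it can, at no cost in the privacy parameter.

**Problem definition:** A stream contains keys from $[u]$. We identify it with its set $D$ of distinct keys, and write $n=|D|$ and $D+x=D\cup\{x\}$. An estimate has multiplicative error $\gamma$ and additive error $\Delta$ if it is within $\gamma n+\Delta$ of $n$ with probability at least $1-\beta$. Asymptotic bounds take $\beta$ constant. The registers are published once and the seeds remain secret.

**Definition 1.1** (Differential privacy [DMNS06]). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$ whenever $|D\triangle D'|=1$. When $\delta=0$ we say $\varepsilon$-DP.*

**Our Contributions:** Call a hash family *affine* if its output bits are independent uniform samples from a binary linear space of functions that contains the constant $1$. Both $Ax+b$ and simple tabulation are affine.

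1. *Every affine family gives the ideal guarantee* (Theorem 2.4). The number of phantoms and the floor are those of [SST20]. If the family is pairwise independent and $n\ge2/\varepsilon$, phantoms are unnecessary (Theorem 2.5).
2. *The sketch remains accurate* (Theorem 2.6). An explicit affine family matches the error bounds of [SST20]. Even plain $Ax+b$ gives multiplicative error $\gamma$ from $\gamma^{-2-o(1)}$ registers.
3. *One inequality characterizes the safe hash families* (Theorem 3.1). Learning that all keys in a set have small values must not make another key much more likely to have a large value.
4. *Close relatives of $Ax+b$ are unsafe* (Theorem 3.3). We also settle the question in [SST20] of whether $t$-wise independence suffices (Theorem 3.4).

Table 1: Private FM sketches with multiplicative error $\gamma$. Here $\kappa=2^{O(\sqrt{\log(1/\gamma)})}$, and $1/\varepsilon$, $1/\gamma$ and $\ln(1/\delta)$ are at most polynomial in $u$.

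| Result | Hash | Additive error, $\varepsilon$-DP | Additive error, $(\varepsilon,\delta)$-DP | Bits, including seeds |
|---|---|---|---|---|
| [SST20] | ideal | $O(1/(\varepsilon\gamma))$ | $O(\sqrt{\ln(1/\delta)}/\varepsilon)$ | needs a random oracle |
| Theorem 2.6(A) | explicit affine | $O(1/(\varepsilon\gamma))$ | $O(\sqrt{\ln(1/\delta)}/\varepsilon)$ | $O(\gamma^{-2}\log\frac1\gamma\log^2u)$ |
| Theorem 2.6(B) | $Ax+b$ | $\kappa/(\varepsilon\gamma)$ | $\kappa\sqrt{\ln(1/\delta)}/\varepsilon$ | $\kappa\gamma^{-2}\log^2u$ |

To our knowledge, these are the first unconditional pure privacy guarantees for the FM registers themselves with a short-seed hash function. We do not claim the least space for releasing a single estimate. Appendix A discusses other approaches and the origins of our tools.

## 2 Counting Privately with Affine Hash Functions

Section 2.1 recalls the sketch and defines the hash families. Section 2.2 proves privacy, and Section 2.3 gives the estimators.

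### 2.1 The Sketch and the Hash Families

A *level function* is a random map $H:[u]\to\{1,2,\dots\}$ with $\Pr[H(x)>a]=2^{-a}$ for every key $x$ and integer $a\ge 0$. Its values may be arbitrarily dependent. Put
$$M(D)=\max_{y\in D}H(y),\qquad q_a(D)=\Pr[M(D)\le a],$$
with $M(\emptyset)=0$.

---
**Algorithm 1** Private FM register ([SST20, Algorithm 2] in base two)

**Input:** data $D$, level function $H$, parameter $\varepsilon>0$.

1. Set $k\leftarrow\lceil 1/(e^\varepsilon-1)\rceil$ and $\alpha\leftarrow\lceil\log_2(1/(1-e^{-\varepsilon}))\rceil$.
2. Let $Y$ be the maximum of $k$ fresh, independent Geometric$(1/2)$ variables.
3. **return** $R(D)=\max\{M(D),Y,\alpha\}$.

---

These parameters satisfy
$$\frac1k\le e^\varepsilon-1,\qquad \frac{1-e^{-\varepsilon}}2<2^{-\alpha}\le1-e^{-\varepsilon}.\tag{1}$$

**Definition 2.1.** *Let $C$ be an $\mathbb F_2$-linear space of functions $[u]\to\mathbb F_2$ that contains the constant function $\mathbf 1$. Draw rows $f_1,f_2,\dots$ independently and uniformly from $C$. Then $H(x)=\min\{i:f_i(x)=1\}$ is an affine level function. We call $C$ $t$-wise independent if a uniform $f\in C$ takes independent values on any $t$ distinct keys.*

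Here are three examples for $\ell$-bit keys.

- **Affine maps.** The functions $x\mapsto\langle v,x\rangle+b$ form a 3-wise independent space of dimension $\ell+1$. This is the hash $Ax+b$.
- **Simple tabulation** [PT12]. Split $x$ into characters $x_1,\dots,x_c$ and take $T_1[x_1]+\dots+T_c[x_c]$, where the $T_j$ are tables of bits. This space is also 3-wise independent.
- **Dual BCH codes.** Take $x\mapsto\mathrm{Tr}(P(x))$, where $P$ is a polynomial of degree less than $t$ over $\mathbb F_{2^\ell}$. This space is $t$-wise independent and has dimension at most $t\ell$.

### 2.2 Privacy under Affine Hashing

We need to bound the chance that a new key raises the register, given the register's value. The following two lemmas do this. In both, $H$ is affine and $D,x$ are arbitrary. We write $h=(f_1,\dots,f_a)$, so that $H(y)>a$ exactly when $h(y)=0$, and we write $e_i$ for the standard basis vectors.

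**Lemma 2.2.** *For every $a\ge0$, $\ \Pr[H(x)>a,\ M(D)\le a]\le2^{-a}q_a(D)$.*

*Proof.* For any set $S$ of keys, the functions in $C$ that equal $1$ on $S$ form a coset of a subspace, and this coset contains $\mathbf 1$. On the coset, $f(x)$ is either balanced or constant. If it is constant, it equals $1$. Hence
$$\Pr[f(x)=0,\ f|_S\equiv1]\le\Pr[f(x)=1,\ f|_S\equiv1].\tag{2}$$

Let $\pi(z)=\Pr[h(x)=z,\ 0\notin h(D)]$. Take $z$ with $z_i=0$, and fix all rows except $f_i$ so that they agree with $z$ at $x$. The event $0\notin h(D)$ now says that $f_i\equiv1$ on the keys of $D$ where all the other rows vanish. Applying (2) and averaging gives $\pi(z)\le\pi(z+e_i)$. Thus $\pi(0)$ is the smallest of $2^a$ numbers whose sum is $q_a(D)$. ∎

Conditioning on $M(D)=a$ is harder, because it also asserts that some key has a large value. The bound $2^{-a}$ is then false. If $D+x$ is a four-point affine plane and the hash is $Ax+b$, then $\Pr[H(x)>2\mid M(D)=2]=6/19$. However, at most a factor of two is lost.

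**Lemma 2.3.** *For every $a\ge1$, $\ \Pr[H(x)>a,\ M(D)=a]\le\Pr[M(D)=a]/(2^{a-1}+1)$.*

*Proof.* The event $M(D)=a$ is $E=\{0\notin h(D),\ e_a\in h(D)\}$. Let $\pi(z)=\Pr[h(x)=z,\ E]$. We show that
$$\pi(e_a)\ge\pi(0)\qquad\text{and}\qquad \pi(z)\ge\pi(0)/2\ \text{ for } z\notin\{0,e_a\}.$$
Summing over $z$ then gives $\Pr[E]\ge(2^{a-1}+1)\pi(0)$, as required.

For the first inequality, fix $f_1,\dots,f_{a-1}$, all vanishing at $x$. Let $S$ be their common zero set in $D$. Then $E$ says that $S\neq\emptyset$ and $f_a|_S\equiv1$, so (2) applies.

For the second, assume $a\ge2$. An invertible linear map of $\mathbb F_2^a$ that fixes $e_a$ preserves both $E$ and the law of $h$. Such maps act transitively on the vectors outside $\{0,e_a\}$, so we may take $z=e_1$.

Fix $f_2,\dots,f_a$, all vanishing at $x$. For $j\in\{0,1\}$, let $S_j$ be the set of keys in $D$ where $f_2,\dots,f_{a-1}$ vanish and $f_a=j$. Then $E$ says that $f_1|_{S_0}\equiv1$ and that $f_1$ has a zero in $S_1$. If $S_1$ is empty, these fixed rows contribute to neither side. Otherwise let
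$$B_j=\{f\in C: f|_{S_0}\equiv1,\ f(x)=j\}.$$
By (2), $|B_0|\le|B_1|$. The map $f\mapsto f+f_a$ is an involution of $B_1$ that flips every value on $S_1$, so at least half of $B_1$ has a zero in $S_1$. Thus at least $|B_1|/2$ choices of $f_1$ contribute to $\pi(e_1)$, while at most $|B_0|$ contribute to $\pi(0)$. ∎

The factor of two turns out to be free, since we need Lemma 2.3 only strictly above the floor.

**Theorem 2.4.** *For every affine level function and every $\varepsilon>0$, Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Run the algorithm on $D$ and on $D+x$ with the same randomness. For $a\ge\alpha$, let $P(a)$ and $P'(a)$ be the respective probabilities of output $a$. Then $P'(a)=P(a)-\mathrm{Loss}(a)+\mathrm{Gain}(a)$, where
$$\mathrm{Loss}(a)=\Pr[R(D)=a,\ H(x)>a],\qquad \mathrm{Gain}(a)=\Pr[R(D)<a,\ H(x)=a].$$

At $a=\alpha$, the gain is zero, and Lemma 2.2 gives $\mathrm{Loss}(\alpha)\le2^{-\alpha}P(\alpha)$.

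Let $a>\alpha$. The event $R(D)=a$ is the disjoint union of $\{M(D)=a,\ Y\le a\}$ and $\{M(D)\le a-1,\ Y=a\}$. Given either one, $H(x)>a$ has probability at most $2^{1-a}\le2^{-\alpha}$, by Lemma 2.3 and Lemma 2.2 respectively. So $\mathrm{Loss}(a)\le2^{-\alpha}P(a)$ again.

For the gain, note that
$$\Pr[Y=a]=(1-2^{-a})^k-(1-2^{1-a})^k\ge k2^{-a}\Pr[Y<a],\qquad P(a)\ge q_a(D)\Pr[Y=a].\tag{3}$$
The bit $f_a(x)$ is uniform and independent of the earlier rows. Lemma 2.2 at level $a-1$ therefore gives
$$\Pr[H(x)=a,\ M(D)<a]\le2^{-a}q_{a-1}(D).\tag{4}$$
Since $q_{a-1}(D)\le q_a(D)$, we get $\mathrm{Gain}(a)\le2^{-a}q_{a-1}(D)\Pr[Y<a]\le P(a)/k$.

In all cases $(1-2^{-\alpha})P(a)\le P'(a)\le(1+1/k)P(a)$. The theorem follows from (1). ∎

The theorem assumes no independence between keys. With pairwise independence, the real keys can take over the role of the phantoms. (See Appendix B.1 for the proof.)

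**Theorem 2.5** (The unmodified register). *Let $H$ be affine with $C$ pairwise independent, and let $n=|D|\ge1$. For all $x$ and all $a\ge1$,*
$$\frac{\Pr[M(D)=a]}{1+2^{1-a}}\ \le\ \Pr[M(D+x)=a]\ \le\ \Big(1+\frac1n+2^{-a}\Big)\Pr[M(D)=a].$$
*In particular, $\max\{M(D),\alpha\}$ is $\varepsilon$-DP on data sets with at least $2/\varepsilon$ distinct keys.*

### 2.3 From Private Registers to Cardinality Estimates

The law of a register now depends on more than $n$, so the usual estimators can be biased. One remedy is a family with more independence. The other exploits the fact that $q_a(D)$ is a polynomial in $2^{-a}$ whose linear coefficient is $-n$. That coefficient can be extracted by extrapolation.

---
**Algorithm 2** Private estimator with affine hashing

**Input:** data $D$, a $t$-wise independent space $C$ as in Definition 2.1, parameters $\gamma,\beta,\varepsilon\in(0,1)$ and $\delta\in[0,1/e]$.

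1. In mode (A), which requires $t\ge\log_2(40/\gamma)$, set $r\leftarrow0$ and $\eta\leftarrow\gamma/40$. In mode (B), which requires $t\ge2$, set $r\leftarrow\lceil\sqrt{2\log_2(4/\gamma)}\rceil$ and $\eta\leftarrow\gamma2^{-r}/180$.
2. Set $m\leftarrow\lceil\ln(2/\beta)/(2\eta^2)\rceil$. Set $\varepsilon'\leftarrow\varepsilon/m$ if $\delta=0$, and $\varepsilon'\leftarrow\varepsilon/(4\sqrt{m\ln(1/\delta)})$ otherwise.
3. Run Algorithm 1 with parameter $\varepsilon'$ independently $m$ times. Let $k,\alpha$ be its parameters, and let $\hat G(a)$ be the fraction of outputs that are at most $a$.
4. Let $\hat a$ be the least $a\ge\alpha$ with $\hat G(a)\ge3/4$.
5. In mode (A), set $\hat N\leftarrow\ln\hat G(\hat a)/\ln(1-2^{-\hat a})$. In mode (B), set
$$\hat N\leftarrow\sum_{i=0}^rc_i\,2^{\hat a+i}\big(1-\hat G(\hat a+i)\big),\qquad\text{where } c(z)=\sum_{i}c_iz^i=\prod_{j=1}^r\frac{z-2^{-j}}{1-2^{-j}}.$$
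6. **return** $\hat N-k$.

---

**Theorem 2.6** (Utility guarantee). *Publishing all $m$ registers of Algorithm 2 is $(\varepsilon,\delta)$-DP. In either mode, with probability at least $1-\beta$, the output is within $\gamma n+2\gamma/\varepsilon'$ of $n$. Both claims remain true if each register stores only $L=\lceil\log_2(10(u+k))\rceil+r$ rows, so that the total space is $O(mL\dim C)$ bits.*

The proof is in Appendix B.2. Using dual BCH codes in mode (A) and affine maps in mode (B) gives Table 1.

**Implementation details:** Theorem 2.4 has three further consequences.

- Keys may first pass through any map chosen independently of the rows, even a public one, because the composed family is still affine. This covers double and mixed tabulation.
- Each key may be routed to just one register, as in HyperLogLog. If the registers have independent rows and the routing is independent of them, the whole array is $\varepsilon$-DP with no composition loss.
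- With $Ax+b$, a record that is an entire subcube of at most $B$ keys can be inserted by Gaussian elimination, as in [PVBM21]. By group privacy, running Algorithm 1 with parameter $\varepsilon/B$ protects such records.

## 3 Which Hash Functions Preserve Privacy?

### 3.1 A Characterization

For an arbitrary level function $H$, let $\Lambda(H)$ be the least $\Lambda$ such that
$$\Pr[H(x)>a,\ M(D)\le a]\le\Lambda\,2^{-a}q_a(D)\qquad\text{for all }D,x,a.$$
Taking $D=\emptyset$ shows that $\Lambda\ge1$.

**Theorem 3.1.** *Let $\Lambda=\Lambda(H)$.*

*(a) Whenever $4\Lambda\varepsilon\le1$, Algorithm 1 with parameter $\varepsilon$ is $4\Lambda\varepsilon$-DP.*

*(b) Conversely, suppose that for some $K\ge1$ it is $K\varepsilon$-DP whenever $K\varepsilon\le1$. Then $\Lambda\le2K$.*

*Proof.* (a) Use the notation from the proof of Theorem 2.4. At $a=\alpha$ there is no gain, and the loss is at most $\Lambda\varepsilon P(\alpha)$. For $a>\alpha$, (3) gives
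$$\mathrm{Gain}(a)\le\Lambda2^{1-a}q_{a-1}(D)\Pr[Y<a]\le\frac{2\Lambda}kP(a),$$
$$\mathrm{Loss}(a)\le\Lambda2^{-a}q_a(D)\Pr[Y\le a]\le\Lambda\Big(2^{-a}+\frac1k\Big)P(a).$$
Since $\varepsilon\le1/4$, we have $1/k\le1.2\varepsilon$ and $2^{-a}\le\varepsilon/2$. Hence $(1-2\Lambda\varepsilon)P(a)\le P'(a)\le(1+4\Lambda\varepsilon)P(a)$. Finally, $1-2\Lambda\varepsilon\ge e^{-4\Lambda\varepsilon}$.

(b) Given $a\ge1$, choose $\varepsilon=-\ln(1-2^{-a})\le2^{1-a}$, so that $\alpha=a$. If $K\varepsilon\le1$, privacy at the output $\alpha$ gives $q_a(D)-q_a(D+x)\le K\varepsilon\, q_a(D)$. If $K\varepsilon>1$, this inequality is trivial. Its left side equals $\Pr[H(x)>a,\ M(D)\le a]$. ∎

**Corollary 3.2.** *The following level functions have $\Lambda=1$.*

1. *Sparse parities: the rows are independent copies of $f(x)=\langle v,x\rangle+b$, where $b$ is uniform and the bits of $v$ are independent Bernoulli$(\rho)$ with $\rho\le1/2$.*
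2. *Gaussian projections: the keys are unit vectors, $g$ is a standard Gaussian vector, and $H(x)=\min\{a\ge1:|\langle g,x\rangle|\le\tau_a\}$, where $\Pr[|\mathcal N(0,1)|>\tau_a]=2^{-a}$.*

*Proof.* Lemma 2.2 uses only (2) and independence of the rows. With $f'=f+\mathbf 1$, the right side of (2) minus the left side is
$$2^{-|S|}\sum_{T\subseteq S}\mathbb E\,(-1)^{f'(x)+\sum_{y\in T}f'(y)}.$$
For sparse parities, each term is zero or a power of $1-2\rho\ge0$.

The second claim is the Khatri–Šidák inequality [Kha67, Šid67]: centered jointly Gaussian variables satisfy $\Pr[\max_{i\ge0}|Z_i|\le\tau]\ge\Pr[|Z_0|\le\tau]\Pr[\max_{i\ge1}|Z_i|\le\tau]$. ∎

### 3.2 Hash Functions That Fail

Each of the next two families is pairwise independent and is a standard substitute for $Ax+b$. In both, $H(x)$ is the position of the first $1$ in the hash value.

**Theorem 3.3.** *Consider either of the following hashes on $\ell$-bit keys:*

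*(i) $x\mapsto Ax$ on nonzero keys, with $A$ uniform;*

*(ii) $x\mapsto Ax+b$, with $A$ a uniform Toeplitz matrix and $b$ uniform.*

*There is an absolute constant $c$ such that the following holds for all $\varepsilon\le1/2$, $\varepsilon_*\ge0$ and $\ell\ge c(\varepsilon_*+\ln(1/\varepsilon))$. Algorithm 1 with parameter $\varepsilon$ is not $(\varepsilon_*,\delta)$-DP for any $\delta<(\varepsilon e^{-\varepsilon_*})^c$.*

For fixed $\varepsilon$, the pure privacy loss therefore grows at least linearly in the key length.

**Theorem 3.4.** *Let $\varepsilon\le1$ and $t\ge1$.*

*(a) With any $t$-wise independent level function, Algorithm 1 is $(\varepsilon,12e^{-t/11})$-DP.*

*(b) If $u\ge4(t+1)/\varepsilon$, there is a $t$-wise independent level function for which it is not $(\varepsilon_*,\delta)$-DP for any finite $\varepsilon_*$ and any $\delta<\varepsilon e^{-t-3}/4$.*

Thus independence of order $\Theta(\varepsilon u)$ does not imply pure privacy, although the merely 3-wise independent family $Ax+b$ provides it. Appendices B.3 and B.4 contain the proofs.

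**Limitations:** Our results concern base-two registers with separate seeds. We do not know whether Theorem 2.4 extends to the finer base $1+\gamma$ that [SST20] also treats, or whether the factor $\kappa$ in Table 1 is necessary.

## Broader Impact

Implementers often choose among hash functions by speed and accuracy alone. Our results show that families with identical pairwise statistics can have very different privacy, and they identify fast choices that are provably safe. These guarantees require the seeds to stay secret and not to be reused.

## A Other Related Work

When the hash function is public, ordinary sketches leak membership [DLB19]. Randomized response restores privacy for any hash [PS21, HTC23], but those constructions alter the sketch and pay a factor of about $1/\varepsilon^2$ in space. Black-box transformations [BGMZ23, Tět22] also avoid ideal hashing. They publish a noisy estimate and run the underlying algorithm at accuracy about $\varepsilon\gamma$. Limitations of $Ax+b$ as a min-wise family are studied in [CHLW26].

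Several of our tools come from other areas. Inequality (2) is a case of Griffiths' first inequality [Gri67]. Lemma 2.2 parallels the Kempe-chain argument for colorings of bipartite graphs [FS99], and the definition of $\Lambda$ has the form of the hypothesis of the lopsided local lemma [ES91]. Lemma B.1 adapts Rossman's threshold theorem and its spectral proof [Ros19].

The polynomial in Appendix B.2 is a normalized characteristic polynomial, as in the critical problem of Crapo and Rota [CR70]. The estimator in mode (A) follows [BJKST02], and mode (B) is Richardson extrapolation. The Toeplitz example uses self-overlap of patterns [GO81]. Theorem 3.4 uses standard inclusion–exclusion [Ind01] and moment-matching [BGP12] methods.

## B Deferred Proofs

### B.1 Proof of Theorem 2.5

The main step is that one more row at least doubles the odds that no key hashes to zero.

**Lemma B.1.** *For affine $H$ and $a\ge1$, if $q=q_a(D)$ then $q_{a+1}(D)\ge2q/(1+q)$.*

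*Proof.* Let $\mathcal G=\{h\in C^a:0\notin h(D)\}$, which has density $q>0$ in $C^a$. For $g\in C$ and $w\in\mathbb F_2^a$, write $gw\in C^a$ for the function $y\mapsto g(y)w$. With $h,g,w$ independent and uniform, put
$$\varphi(h,g)=\Pr_w[h+gw\in\mathcal G].$$
If $h$ and $g$ have a common zero in $D$, then $\varphi(h,g)=0$. Also $\mathbb E\varphi=q$. By Cauchy–Schwarz,
$$q_{a+1}(D)\ge\Pr[\varphi>0]\ge q^2/\mathbb E\varphi^2.$$
Translation invariance and Fourier expansion on $C^a$ give
$$\mathbb E\varphi^2=\Pr[h\in\mathcal G,\ h+gw\in\mathcal G]=\sum_\chi\widehat{1_{\mathcal G}}(\chi)^2\ \mathbb E\chi(gw).$$
A character has the form $\chi(h)=(-1)^{\sum_iL_i(f_i)}$ for linear functionals $L_i$ on $C$. Averaging over $w$ shows that $\mathbb E\chi(gw)=\Pr_g[L_i(g)=0\text{ for all }i]$. This is at most $1/2$ unless $\chi$ is trivial. By Parseval, $\mathbb E\varphi^2\le q^2+(q-q^2)/2=q(1+q)/2$. ∎

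We also use the following fact. If $X$ is a sum of pairwise independent indicators and $\mathbb EX=\lambda$, then the first and second moment methods give
$$1-\lambda\le\Pr[X=0]\le1/(1+\lambda).\tag{5}$$

The lower bound in Theorem 2.5 follows directly from Lemma 2.3. For the upper bound, adding $x$ increases $\Pr[M(D)=a]$ by at most $\Pr[H(x)=a,\ M(D)<a]$. This is zero for $a=1$.

For $a\ge2$, put $q=q_{a-1}(D)$. By (4), the increase is at most $2^{-a}q$. By Lemma B.1,
$$\Pr[M(D)=a]=q_a(D)-q\ge q(1-q)/(1+q).$$
By (5) with $\lambda=n2^{1-a}$, we have $(1+q)/(1-q)\le1+2^a/n$. The relative increase is therefore at most $2^{-a}+1/n$.

Now let $n\ge2/\varepsilon$. For $a>\alpha$, (1) puts both factors in the theorem inside $[e^{-\varepsilon},e^\varepsilon]$. Lemma 2.2 handles the output $\alpha$. ∎

### B.2 Proof of Theorem 2.6

*Privacy.* Each register is $\varepsilon'$-DP by Theorem 2.4. For $\delta=0$, use basic composition. Otherwise, by [DRV10], the $m$ registers are $(\varepsilon'\sqrt{2m\ln(1/\delta)}+m\varepsilon'(e^{\varepsilon'}-1),\ \delta)$-DP, and the first parameter is at most $\varepsilon$.

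*The distribution function.* Let $N=n+k$. Form a matroid on $N$ elements from the functionals $f\mapsto f(y)$ on $C$, for $y\in D$, together with $k$ further elements that lie in no circuit. For $a\ge\alpha$ and $p=2^{-a}$, inclusion–exclusion gives
$$G(a):=\Pr[R(D)\le a]=\sum_S(-1)^{|S|}p^{\operatorname{rank}S}=\sum_{j\ge0}(-1)^jw_jp^j.$$
The last equality is Whitney's broken circuit theorem [Rot64]. It states that, for any ordering of the elements, $w_j$ counts the $j$-element sets that contain no *broken circuit*, meaning a circuit with its least element deleted. Every circuit here has more than $t$ elements. Hence
$$0\le w_j\le\binom Nj\ \text{ for all }j,\qquad w_j=\binom Nj\ \text{ for }j<t.\tag{6}$$

*The chosen level.* By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], $\sup_a|\hat G(a)-G(a)|\le\eta$ except with probability $2e^{-2m\eta^2}\le\beta$. Assume this event, and note that $\eta\le1/20$. From now on put $p=2^{-\hat a}$ and $\lambda=Np$.

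Since $G(\hat a)\ge0.7$, (5) gives $\lambda<1/2$. If $\hat a>\alpha$, then $1-2\lambda\le G(\hat a-1)<0.8$. If $\hat a=\alpha$, then (1) gives $\lambda\ge k2^{-\alpha}>e^{-\varepsilon'}/2$. In both cases
$$1/10<\lambda<1/2.$$
In particular $\hat a+r\le L$. Capping the registers at $L+1$, which is post-processing, therefore leaves the estimate unchanged.

*Mode (A).* By (6), $|G(\hat a)-(1-p)^N|\le\sum_{j\ge t}\lambda^j/j!\le2^{-t}$. Both $\hat G(\hat a)$ and $(1-p)^N$ are at least $1/2$, so their logarithms differ by at most $2(\eta+2^{-t})$. Since $|\ln(1-p)|\ge p>1/(10N)$,
$$|\hat N-N|\le20N(\eta+2^{-t})\le\gamma N.$$

*Mode (B).* With $G$ in place of $\hat G$, the estimator equals
$$\sum_{j\ge0}(-1)^jw_{j+1}\,p^j\,c(2^{-j}).$$
The term $j=0$ is $w_1=N$, and the terms $1\le j\le r$ vanish. For $j>r$,
$$|c(2^{-j})|\le\prod_{i=1}^r\frac{2^{-i}}{1-2^{-i}}\le4\cdot2^{-r^2/2}.$$
Moreover, $\sum_{j\ge1}w_{j+1}p^j\le N\sum_{j\ge1}\lambda^j/(j+1)!\le N/2$. So the bias is at most $2N2^{-r^2/2}\le\gamma N/2$.

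Next, $\sum_i|c_i|=\prod_{j\le r}\frac{1+2^{-j}}{1-2^{-j}}<9$ and $2^{\hat a}<10N$. Replacing $G$ by $\hat G$ thus changes the value by at most $90\cdot2^r\eta N=\gamma N/2$.

In both modes $|\hat N-k-n|\le\gamma(n+k)$, and $k\le2/\varepsilon'$. ∎

### B.3 Proof of Theorem 3.3

Put $Q=2^\alpha$. For $\varepsilon\le1$, the choice of $k$ and $\alpha$ gives
$$Q<4/\varepsilon,\qquad \Pr[R(D)=\alpha]=\sigma\, q_\alpha(D),\quad\text{where }\sigma=(1-1/Q)^k\ge e^{-\varepsilon k}\ge e^{-2}.\tag{7}$$
Since $\varepsilon\le1/2$, we also have $\alpha\ge2$. Let $h$ denote the first $\alpha$ bits of the hash, and say that a set of keys is *hit* if $h$ vanishes somewhere on it.

For each family we construct a key $x$, a random block of keys other than $x$, and a constant $c_0\le2$. We also define a set of *good* seeds with two properties:

- Goodness is independent of $h(x)$ and fails with probability $\theta\le2^{\alpha+3-\ell}$.
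- For a fixed good seed, the block is hit with probability $c_0/Q$ if $h(x)=0$, and with probability at least $(c_0+\frac12)/Q$ otherwise.

*Family (i).* Take $x=e_1$ and the block $\{y,y+x\}$, where $y$ is uniform subject to $y_\ell=1$. A seed is good if columns $2,\dots,\ell-1$ of the first $\alpha$ rows have rank $\alpha$. Then $h(y)$ is uniform, and the block is hit exactly when $h(y)\in\{0,h(x)\}$. So $c_0=1$.

*Family (ii).* After reversing the key bits, $A_{ij}=s_{i+j}$ for independent uniform bits $s_i$. Take $x=0$, so that $h(x)=b$, where $b$ now denotes the first $\alpha$ offset bits. Let $y$ be uniform subject to $y_{\ell-1}=1$ and $y_\ell=0$, and let $y'=(0,y_1,\dots,y_{\ell-1})$. The block is $\{y,y',y+y'\}$.

A seed is good if the first $\alpha+1$ rows and first $\ell-2$ columns of $A$ have rank $\alpha+1$. Then the first $\alpha+1$ bits $z$ of $Ay$ are uniform. Put $v=(z_1,\dots,z_\alpha)$ and $v'=(z_2,\dots,z_{\alpha+1})$. The block is hit exactly when one of $v$, $v'$, $v+v'$ equals $b$. Each of these three events has probability $1/Q$.

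If $b=0$, any two of the events hold exactly when $z=0$. Their union has probability $3/Q-2/(2Q)=2/Q$.

If $b\ne0$, two of the events hold only if $(v,v')$ is $(b,b)$, $(b,0)$ or $(0,b)$. These cases force $b$ to be $1\cdots1$, $10\cdots0$ or $0\cdots01$ respectively. At most one case applies, and it determines $z$. The union therefore has probability at least $3/Q-1/(2Q)$. So $c_0=2$.

In both families, each nonzero combination of the relevant rows is uniform on $\ell-2$ coordinates. A union bound gives the stated bound on $\theta$.

*Amplification.* Let $D$ be the union of $J=\lceil2Q\ln(4Qe^{\varepsilon_*})\rceil$ independent blocks, and put
$$\mu=Q^{-1}(1-c_0/Q)^J\ \ge\ (eQ)^{-1}(4Qe^{\varepsilon_*})^{-8}.$$
For $c$ large enough, the assumption on $\ell$ gives $\theta\le\mu e^{-\varepsilon_*}/4$. Averaging over $D$,
$$\mathbb E\,q_\alpha(D)\ge(1-\theta)\mu\ge\tfrac34\mu,\qquad \mathbb E\,q_\alpha(D+x)\le\theta+Q\mu e^{-J/(2Q)}\le\tfrac12\mu e^{-\varepsilon_*}.$$
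Some fixed $D$ therefore has $q_\alpha(D)-e^{\varepsilon_*}q_\alpha(D+x)\ge\mu/4$. By (7), privacy requires $\delta\ge e^{-2}\mu/4\ge(\varepsilon e^{-\varepsilon_*})^c$. ∎

### B.4 Proof of Theorem 3.4

(a) Let $n\ge1$, and let $q_a^*=(1-2^{-a})^n$ be the value of $q_a(D)$ for an ideal hash. The first $t$ terms of inclusion–exclusion agree for the two hashes, so the Bonferroni inequalities give
$$|q_a(D)-q^*_a|\le\binom nt2^{-at}\le(en2^{-a}/t)^t.$$
Let $a_0\ge0$ be least with $n2^{-a_0}\le t/(2e)$. The differences for $a\ge a_0$ sum to at most $2^{1-t}$. Also $q^*_{a_0}\le e^{-t/(4e)}$, by minimality if $a_0\ge1$ and because $q_0^*=0$ otherwise.

The law of $M(D)$ is therefore within total variation distance $q^*_{a_0}+2^{1-t}\le3e^{-t/11}$ of the ideal law. The ideal register is $\varepsilon$-DP, so the claim follows from $3(1+e^\varepsilon)\le12$.

(b) Let $Q=2^\alpha$, and let $D+x$ consist of $s=(t+1)(Q-1)$ keys. Let $B$ be the probability mass function of Binomial$(s,1/Q)$, and define
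$$\nu(j)=B(j)-B(0)(-1)^j\binom{t+1}j.$$
This is nonnegative because $B(j)/B(0)=\binom sj(Q-1)^{-j}\ge\binom{t+1}j$. The subtracted term sums to zero against every polynomial of degree at most $t$. Hence $\nu$ is a probability distribution with the same first $t$ moments as $B$.

Choose a uniformly random subset of $D+x$ whose size has law $\nu$. By symmetry and the matching moments, its membership indicators are $t$-wise independent Bernoulli$(1/Q)$ variables. Give the keys of $D+x$ independent geometric values, conditioned to exceed $\alpha$ inside the subset and to be at most $\alpha$ outside it. Give all other keys independent geometric values. This defines a $t$-wise independent level function.

For this function $q_\alpha(D+x)=\nu(0)=0$, whereas
$$q_\alpha(D)=\nu(1)/s\ge Q^{-1}(1-1/Q)^{s}\ge Q^{-1}e^{-t-1}.$$
By (7), the output $\alpha$ is impossible on $D+x$ and has probability at least $\varepsilon e^{-t-3}/4$ on $D$. ∎
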